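# How Much Uncertainty Can a Lipschitz Prior Keep Away from the Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error made when fitting a random prior network is, in expectation, at least the Bayesian posterior variance. This protects against overconfidence on unfamiliar inputs only if the posterior variance there is large. We determine how large a prior can keep it. We consider all priors on $\mathbb R^d$, Gaussian or not, that are 1-Lipschitz in mean square, and the worst case over $N$ training points at distance at least one from the test point. As $N$ and $d$ tend to infinity at any relative rate, the largest expected posterior variance that such a prior can guarantee is $(1+o(1))/\ell$, for an explicit function $\ell(N,d)$. This limit is asymptotic to $\pi/(2\log N)$ when $d\gg\log N$ and to $1/d$ when $d\ll\log N$. It is the same for noiseless labels and for any fixed level of Gaussian label noise. We also obtain the limit for priors whose increments are bounded at just one scale. Both limits are approached by an explicit Gaussian process built from random Fourier features.

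## 1 Introduction

A model used for decisions should be uncertain on inputs that are far from everything it has seen. A popular way to obtain such uncertainty is to draw a random prior network, train a predictor to match it on the training inputs, and report the predictor's squared error at the test point (Osband et al., 2018; Burda et al., 2019).

Ciosek et al. (2020) justified this method through two properties. The estimate is *conservative*: for any predictor, its expectation is at least the expected posterior variance. It also *concentrates* with more data, under a Lipschitz assumption. Their experiments, however, test whether unfamiliar inputs receive high uncertainty. Conservatism implies this only to the extent that the Bayesian posterior is itself uncertain on those inputs.

The two properties pull in opposite directions. A prior that varies slowly lets one training point inform its neighbours, but it also lets many distant points, taken together, inform a region that contains no data. We ask how well the best possible prior resolves this conflict.

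**Contributions** We answer this question with the exact leading constant, as the sample size $N$ and the dimension $d$ both grow (Theorem 1). In Proposition 1, we show that for *every* prior that is 1-Lipschitz in mean square, there are $N$ points at distance at least one from some test point that predict its value with mean squared error at most $(1+o(1))/\ell(N,d)$. This needs no Gaussian approximation, stationarity or assumption on the architecture. In Proposition 2, we construct a Gaussian process that keeps this much variance against *every* such training set and every predictor, even without label noise. In Corollary 1, we show that all asymptotically optimal stationary Lipschitz priors have the same bandwidth.

## 2 Preliminaries

A *prior* is a stochastic process $\{f(x)\}$ with $x\in\mathbb R^d$ and $f(x)\in\mathbb R^M$, such that $x\mapsto f(x)$ is a strongly measurable map into $L^2$. We measure its increments by
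$$\Delta_f(x,y)^2=\tfrac1M\mathrm E\|f(x)-f(y)\|^2 .$$
For $0<r\le1$, let $\mathcal P_r$ be the class of priors with $\Delta_f(x,y)\le r$ whenever $|x-y|\le r$. Such priors may be discontinuous. Let $\mathcal P_0$ be the class of *Lipschitz priors*, those with $\Delta_f(x,y)\le|x-y|$ for all $x,y$.

For example, $\mathcal P_0$ contains ReLU networks of every finite width and depth, with $\mathcal N(0,1)$ weights in the first layer and $\mathcal N(0,2/\text{fan-in})$ weights afterwards. This follows layer by layer from sign symmetry and the inequality $(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2$.

A training set $X=(x_1,\dots,x_N)$ has labels $y_i=f(x_i)+\sigma_A\epsilon_i$, where the $\epsilon_i$ are independent standard Gaussian vectors and $\sigma_A\ge0$. Neither $X$ nor the test point $x_\star$ depends on the draw of $f$. We write
$$\sigma_f^2(X,x_\star)=\inf_h\ \tfrac1M\mathrm E\|f(x_\star)-h(y_1,\dots,y_N)\|^2$$
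for the expected posterior variance per output. By Lemma 1 of Ciosek et al. (2020), this is exactly the epistemic uncertainty that conservatism guarantees when nothing is assumed about the predictor. The *uncertainty floor* of the prior is
$$V_N(f)=\inf\big\{\sigma_f^2(X,x_\star):\ |x_i-x_\star|\ge1\text{ for }i=1,\dots,N\big\}, \tag{1}$$
where both $X$ and $x_\star$ vary. Other distances and Lipschitz constants are covered by rescaling inputs and outputs.

## 3 Uncertainty Away from the Data

**Intuition** Let $U$ be uniform on the unit sphere and put $J(\rho)=\mathrm E\cos(\rho U_1)$. Averaging a wave of frequency $\omega$ over a sphere of radius $\rho$ around $x_\star$ multiplies its value at $x_\star$ by $J(|\omega|\rho)$. From $N$ points we can estimate such averages, for radii $\rho\ge1$, to accuracy about $N^{-1/2}$. In logarithmic coordinates, these averages are noisy observations of a convolution on a half-line. Recovering $f(x_\star)$ is therefore a Wiener–Hopf problem. Its solution has a sharp cutoff: low frequencies can be recovered and high frequencies can be hidden.

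**The cutoff** Let $z>0$ be the unique solution of
$$\frac{\arctan z}{z}+\frac12\log\Big(1+\frac1{z^2}\Big)=\frac{\log N}{d},$$
and define
$$\ell=\ell(N,d)=d\,\exp\Big(-\frac2\pi\int_0^z\frac{\arctan t}{t}\,dt\Big). \tag{2}$$
The cutoff frequency will be $\sqrt{d\ell}$. The integral in (2) equals $\frac\pi2\log z+o(1)$ as $z\to\infty$, so
$$\ell\sim\tfrac2\pi\log N\quad\text{if }d/\log N\to\infty,\qquad\qquad \ell\sim d\quad\text{if }d/\log N\to0. \tag{3}$$
By continuity, $\ell$ is always within a constant factor of $\min(d,\log N)$.

**Prior** Fix $0<\eta\le1/10$ and a smooth probability density $\varphi$ supported in $[0,\eta]$. Put $R_+=\sqrt{d\,\ell(N^{1+\eta},d)}$ and $S(u)=\varphi(u)+\eta e^{-3|u|}$. We use the kernels
$$K_0(x,y)=\int_0^\infty\frac{e^{-t|x-y|^2/2}}{(1+t)^3}\,dt,\qquad K_\eta(x,y)=\int_{\mathbb R}S(u)\,J(R_+e^u|x-y|)\,du+\eta K_0(x,y). \tag{4}$$
The Gaussian process with kernel $K_\eta$ is the infinite-width limit of a network of random cosine features (Rahimi & Recht, 2007). All but an $O(\eta)$ fraction of its frequencies lie just above the cutoff. The remaining ones are spread over all scales, and serve to obstruct extrapolation.

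## 4 Theoretical Results

Define
$$v(r)=\frac{r^2}{2\,(1-e^{-\ell r^2/2})}\quad(0<r\le1),\qquad v(0)=\frac1\ell .$$

**Theorem 1.** *Fix $\sigma_A\ge0$. As $\min(N,d)\to\infty$, uniformly in $M\ge1$ and $r\in[0,1]$,*
$$\sup_{f\in\mathcal P_r}V_N(f)=(1+o(1))\,v(r).$$
*In particular, the best floor of a Lipschitz prior is asymptotic to $\pi/(2\log N)$ if $d/\log N\to\infty$, and to $1/d$ if $d/\log N\to0$.*

We state the upper bound in Section 4.1 and the lower bound in Section 4.2. All limits below are taken as in Theorem 1. Proofs are in Appendix A.

### 4.1 Distant Data Predict Every Prior with Bounded Increments

**Proposition 1** (Upper Bound). *Uniformly in $M$, $r\in[0,1]$ and $f\in\mathcal P_r$, we have $V_N(f)\le(1+o(1))\,v(r)$. This bound is achieved by a predictor that is a linear combination of the labels with weights summing to one.*

The training set in the proof is simple. Apart from one anchor point, it is an i.i.d. sample from a rotationally symmetric distribution with a hole around the test point. The radial distribution and the prediction rule do not depend on the prior.

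The proof also constrains the form of an optimal prior. A stationary Lipschitz prior has a spectral measure $W$ with $\Delta_f(x,y)^2=2\int(1-\cos\omega\cdot(x-y))\,dW(\omega)$. Its *gradient energy* is the measure $d^{-1}|\omega|^2\,dW(\omega)$, whose total mass is at most one.

**Corollary 1** (The Bandwidth Is Forced). *Consider a sequence of stationary Lipschitz priors with $\ell\,V_N(f)\to1$. For every fixed $t\in(0,1)$, the gradient energy of the shell*
$$(1-t)\sqrt{d\ell}\le|\omega|\le(1+t)\sqrt{d\ell}$$
*tends to one.*

### 4.2 A Fourier Prior Approaches the Limit

**Proposition 2** (Lower Bound). *Fix $\eta$, and let $f$ be the centred Gaussian process with $M$ independent outputs and kernel $K_\eta$. Then $V_N(f)\ge1-o(1)$. Moreover, once $N$ and $d$ are large enough,*
$$\Delta_f(x,y)^2\le2(1+7\eta)\big(1-e^{-\ell|x-y|^2/2}\big)\quad\text{for all }x,y. \tag{5}$$

By (5), multiplying the kernel by $v(r)/(1+7\eta)$ gives a prior in $\mathcal P_r$. Its floor is at least $(1-o(1))v(r)/(1+7\eta)$. Since $\eta$ is arbitrary, the two propositions prove Theorem 1.

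The main difficulty in Proposition 2 is that noiseless data can be much more informative than random sampling suggests. Tight clusters reveal derivatives, and carefully placed points form accurate quadrature rules. We show that, in the presence of the small component $\eta K_0$, no arrangement of points improves the leading constant.

The floor also holds with high probability for a single draw of the prior, which is how the method is usually run.

**Corollary 2** (One Bootstrap). *For the prior of Proposition 2, any $X$ and $x_\star$ as in (1), any predictor $h$ and any $t\in(0,1)$, with probability at least $1-e^{-Mt^2/4}$ we have*
$$\tfrac1M\|f(x_\star)-h(y_1,\dots,y_N)\|^2\ge(1-t)\,V_N(f).$$

## 5 Practical Conclusions from the Theory

**Choosing the Prior** Suppose we want to flag inputs at distance $D$ from the data, using a prior with mean-square Lipschitz constant $L$, and suppose $d\gg\log N$. The best floor is then asymptotic to $\pi L^2D^2/(2\log N)$. It is approached by cosine features whose frequencies mostly have norm close to $D^{-1}\sqrt{2d\log N/\pi}$. The right bandwidth therefore grows with the size of the dataset.

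**Separating Near from Far** For $f\in\mathcal P_r$ and noiseless labels, copying the nearest label has expected error at most $r^2$ within distance $r$ of the data. We can compare this with the floor at distance one. If $d\gg\log N$ and $r^2\log N\to t\in(0,\infty)$, then
$$\frac{v(r)}{r^2}\to\frac1{2(1-e^{-t/\pi})}.$$
The limit exceeds one exactly when $t<\pi\log2$. For small $r$, these two guarantees can therefore separate near points from far points up to $N=2^{(\pi+o(1))/r^2}$, and no further.

**Scope** The results are asymptotic and worst-case over training sets. The upper bound concerns the best predictor, so it limits what conservatism alone can guarantee. A particular trained predictor may report more uncertainty. The upper bound covers finite networks, whereas the prior that approaches it has infinite width.

## 6 Prior Work

**Random Priors** The conservatism guarantee is due to Ciosek et al. (2020). Zanger et al. (2026) relate the method to deep ensembles and Bayesian inference at infinite width. Jeong et al. (2026) study the collapse of the score away from the data for a predictor in the kernel regime, and propose random Fourier targets with a tunable bandwidth. We optimize over all priors in $\mathcal P_r$ against all predictors, and identify the bandwidth. Uncertainty that reflects distance from the data has also been advocated by Foong et al. (2019) and Liu et al. (2020).

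**Gaussian Fields** Lower bounds on conditional variance in fixed dimension are known as local nondeterminism (Pitt, 1978). In infinite dimension, Lévy (1965) found that Brownian motion becomes deterministic. Theorem 1 quantifies this kind of determinism at finite $N$ and $d$, for arbitrary Lipschitz priors. Studying spherical averages as a process in the logarithm of the radius goes back to Lévy and to McKean (1963). The lower bound $(1-o(1))/d$ already follows from the extremal compactly supported kernels of Ehm et al. (2004).

**Metric Embeddings** A Lipschitz prior is a Lipschitz map into Hilbert space. Keeping each point far from the affine span of distant points is the central step in volume-respecting embeddings (Feige, 2000; Krauthgamer et al., 2005). Rao (1999) does this for Euclidean sets with a loss of order $\sqrt{\log N}$ per distance scale, so the order $1/\log N$ of our lower bound is essentially his. Propositions 1 and 2 show that the optimal loss at one scale is $(1+o(1))\sqrt\ell$. Fourier lower bounds for locality-sensitive hashing (O'Donnell et al., 2014) are related in spirit, but concern pairs of points.

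**Techniques** Prediction by spectral factorization is classical (Wiener, 1949). Complex analysis has been used to find the sample cost of extrapolation in population recovery (Polyanskiy et al., 2017). The Mellin transform of radial functions, with large-$d$ asymptotics of its Gamma factors, has also been used for sphere-packing bounds (OpenAI, 2026). To our knowledge, the law (2), its validity over all priors in $\mathcal P_r$, and its attainment with noiseless labels are new.

## 7 Conclusions

We determined, to leading order as $N,d\to\infty$, the largest uncertainty that a prior with bounded increments can guarantee away from the data. For Lipschitz priors it is $1/\ell(N,d)$, which passes from $\pi/(2\log N)$ to $1/d$ as the sample size grows. No architecture in this class improves on it, and a Fourier prior of a specific bandwidth approaches it.

## Appendix A Proofs

Throughout, $d\ge4$ and $s=\alpha+i\xi$. We write $\int_{(\alpha)}$ for $\frac1{2\pi i}$ times the upward integral along the line with real part $\alpha$. Unless stated otherwise, constants $C$ depend only on $\eta$, $\varphi$ and $\sigma_A$. By concavity, for $y,t\ge0$,
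$$\min(1,y)(1-e^{-t})\le1-e^{-yt}\le\max(1,y)(1-e^{-t}). \tag{6}$$
Let $\Phi(s)=\int\varphi(t)e^{-st}dt$. Integration by parts shows that $\Phi$ decays faster than any power of $|s|$, uniformly on $\alpha\ge-2$.

### Appendix A.1 The Factorization

We have $J(\rho)=\Gamma(d/2)(2/\rho)^{d/2-1}J_{d/2-1}(\rho)$, where $J_{d/2-1}$ is the Bessel function. Weber's integral (Watson, 1944, §13.24) gives
$$\int_0^\infty J(\rho)\rho^{s-1}d\rho=\frac{\mathcal M(s)}s,\qquad \mathcal M(s)=\frac{2^s\,\Gamma(d/2)\,\Gamma(1+s/2)}{\Gamma((d-s)/2)}. \tag{7}$$
The integral converges absolutely for $0<\alpha<(d-1)/2$, which includes $\alpha=1$.

The decay of $\mathcal M$ on vertical lines is described by
$$\Psi(\xi)=\frac12\int_0^{|\xi|}\arctan(d/t)\,dt=\frac{|\xi|}2\arctan\frac d{|\xi|}+\frac d4\log\Big(1+\frac{\xi^2}{d^2}\Big).$$
This function is $\pi/4$-Lipschitz. For real $n\ge1$, define $\xi_n>0$ by $\Psi(\xi_n)=n$, so that $\xi_n\ge4n/\pi$. Put
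$$b(\xi)=(\Psi(\xi)-n)_+,\qquad\lambda=\frac2\pi\int_0^\infty\frac{b(t)}{t^2}dt,\qquad R_n=de^{-\lambda},\qquad\ell_n=R_n^2/d .$$
Integration by parts gives $\lambda=\frac1\pi\int_0^{d/\xi_n}\frac{\arctan t}t\,dt$. Comparing with (2), we see that $\ell_n=\ell(e^{2n},d)$. Also, $\partial_n\log\ell_n=4/(\pi\xi_n)\in(0,1/n]$. Hence
$$(1-\eta)\ell\le\ell(N^{1-\eta},d)\le\ell\le\ell(N^{1+\eta},d)\le(1+\eta)\ell. \tag{8}$$

**Lemma 1.** *For $n\ge1$ and $d\ge4$ there is a function $Q$, holomorphic and zero-free on $\alpha>-2$ and real on the real axis, with $Q(0)=1$, such that $Q$ and $H(s)=\mathcal M(s)R_n^{-s}/Q(s)$ have the following properties.*

*(a) For fixed $n$ and $d$, both $Q$ and $1/Q$ grow at most polynomially in $|s|$ on $\alpha\ge-3/2$.*

*(b) On the strip $|\alpha|\le3/2$, with absolute implied constants,*
$$\log|Q(s)|=-\min(\Psi(\xi),n)-\tfrac\alpha2\log\ell_n+O(\log(2+|\xi|)),$$
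$$\log|H(s)|=-b(\xi)+O(\log(2+|\xi|)).$$

*(c) On this strip, $H\to1$ pointwise as $\min(n,d)\to\infty$.*

*Proof.* Write $\mathcal M(s)=d^sQ_0(s)B(s)$, where
$$Q_0(s)=\frac{\Gamma(d/2)\Gamma(1+s/2)}{\Gamma((d+s)/2)},\qquad B(s)=\Big(\frac2d\Big)^s\frac{\Gamma((d+s)/2)}{\Gamma((d-s)/2)}.$$
We use the estimate $\Gamma'(w)/\Gamma(w)=\log w+O(1/|w|)$, valid for $\operatorname{Re}w\ge1/4$. For $|\alpha|\le3/2$ and $\xi>0$, it gives
$$\partial_\xi\log|Q_0(s)|=-\tfrac12\big(\arg(2+s)-\arg(d+s)\big)+O\Big(\frac1{1+\xi}\Big)=-\Psi'(\xi)+O\Big(\frac1{1+\xi}\Big).$$
Since $\log Q_0(\alpha)=-\frac\alpha2\log d+O(1)$, integration and conjugate symmetry yield
$$\log|Q_0(s)|=-\Psi(\xi)-\tfrac\alpha2\log d+O(\log(2+|\xi|)). \tag{9}$$
Next, $B(0)=1$, $|B(i\xi)|=1$, and
$$(\log B)'(s)=\tfrac12\log(1+s/d)+\tfrac12\log(1-s/d)+O(1/d).$$
Thus $\log|B(s)|=O(\log(2+|\xi|))$ on the strip, and $B\to1$ pointwise as $d\to\infty$.

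For $\alpha>0$, define
$$\Lambda(s)=\frac2\pi\int_0^\infty\frac{s\,b(t)}{t^2+s^2}\,dt,\qquad\tilde\Lambda(s)=\Lambda(s)-\lambda s .$$
The real part of $\Lambda$ is the Poisson integral of $b$, so
$$\operatorname{Re}\tilde\Lambda(s)=\frac\alpha\pi\int_{\mathbb R}b(t)\Big(\frac1{\alpha^2+(t-\xi)^2}-\frac1{t^2}\Big)dt .$$
The function $b$ is 1-Lipschitz and vanishes on $[-\xi_n,\xi_n]\supset[-1,1]$. Let $1/2\le\alpha\le7/2$ and $A=2|\xi|+8$. On $|t|>A$ the bracket is $O(A/|t|^3)$, so this range contributes $O(1)$. On $|t|\le A$ the term $1/t^2$ contributes $O(\log A)$. On the same range, the Poisson kernel has mass $1-O(1/A)$, and the integral of $|t-\xi|$ against it is $O(\log A)$. Therefore
$$\operatorname{Re}\tilde\Lambda(s)=b(\xi)+O(\log(2+|\xi|))\qquad(1/2\le\alpha\le7/2). \tag{10}$$
For $\alpha>0$ and $|s|\le\xi_n/2$, we also have
$$\tilde\Lambda(s)=-\frac2\pi\int_{\xi_n}^\infty\frac{s^3\,b(t)}{t^2(t^2+s^2)}dt=O(|s|^3/\xi_n^2). \tag{11}$$

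Set $Q(s)=Q_0(s)\exp(\Lambda(s+2)-\Lambda(2))$. Then $H(s)=B(s)\exp(\tilde\Lambda(2)-\tilde\Lambda(s+2))$. Part (b) follows from (9), (10), the bound on $B$, and the identity $\log\ell_n=\log d-2\lambda$. Part (c) follows from (11) and $B\to1$.

For (a), Stirling's formula shows that $Q_0$ and $1/Q_0$ grow at most polynomially. Since $0\le b(t)\le C_d\log(2+|t|)$, its Poisson integral satisfies $0\le\operatorname{Re}\Lambda(s+2)\le C_d'\log(2+|s|)$. □

### Appendix A.2 Proofs Relating to the Upper Bound

We first build a combination of spherical averages, with radii $e^t\ge1$, that reproduces all frequencies below the cutoff.

**Lemma 2.** *For large $n$ and $d$, there is a real function $k$ supported on $[0,\infty)$ with*
$$\int k(t)\,dt=1,\qquad\int k(t)^2e^{3t}dt\le Ce^{2n},$$
*such that $m(\rho)=\int k(t)J(\rho e^t)\,dt$ satisfies*
$$|m(\rho)-\chi(\rho)|\le\varepsilon\min(1,\rho/R_n)\qquad(\rho\ge0).$$
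*Here $\varepsilon\to0$ as $\min(n,d)\to\infty$, and $\chi$ takes values in $[0,1]$ and equals one on $[0,e^{-\eta}R_n]$.*

*Proof.* Let $k(t)=\int_{(\alpha)}\Phi(s)Q(s)^{-1}e^{st}ds$. By Lemma 1(a), this does not depend on $\alpha\ge-3/2$. Letting $\alpha\to\infty$ shows that $k(t)=0$ for $t<0$. The function $k$ is real and has Laplace transform $\Phi/Q$ on $\alpha>-3/2$, so $\int k=1$. Plancherel's theorem on the line $\alpha=-3/2$, with Lemma 1(b) and $\ell_n\ge1$, gives the weighted bound.

By (7), the Mellin transform of $m$ on $\alpha=1$ is $\mathcal M\Phi/(sQ)=R_n^sH\Phi/s$. The function
$$\chi(\rho)=\int\varphi(t)\,\mathbf 1\{\rho e^t<R_n\}\,dt$$
has the stated properties, and its Mellin transform is $R_n^s\Phi/s$. Hence, for $\rho>0$,
$$m(\rho)-\chi(\rho)=\int_{(1)}\frac{H(s)-1}s\,\Phi(s)\,(\rho/R_n)^{-s}ds .$$
Since $H(0)=1$, we may also move the line to $\alpha=-1$. On both lines, $\int|(H-1)\Phi/s|\,d\xi\to0$, by Lemma 1(b,c) and dominated convergence. This bounds the difference by $\varepsilon\min(R_n/\rho,\rho/R_n)$. Finally, $m(0)=\chi(0)=1$. □

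*Proof of Proposition 1.* It is enough to prove the bound uniformly for $r>0$, because $\mathcal P_0\subset\mathcal P_r$ and $v(r)\to v(0)$ as $r\to0$. Let $f\in\mathcal P_r$. Take $n=\frac{1-\eta}2\log N$, with $k$ and $m$ as in Lemma 2.

**Making the prior periodic.** For $T>0$, let $\tau$ apply the map $t\mapsto\operatorname{dist}(t,2T\mathbb Z)$ to each coordinate. It is 1-Lipschitz, and it is an isometry on each cube of the grid $T\mathbb Z^d$. Thus $\tilde f=f\circ\tau$ is periodic and lies in $\mathcal P_r$. Dividing a segment into pieces of length at most $r$ gives
$$\Delta_{\tilde f}(x,y)\le|x-y|+r. \tag{12}$$
We regard $\tilde f$ as a bounded function with values in the Hilbert space whose squared norm is $\frac1M\mathrm E\|\cdot\|^2$. Let $W_\omega$ be the squared norms of its Fourier coefficients. Let $x$ be uniform on $[0,2T]^d$.

Take an independent $Z\sim\mathcal N(0,e^{-2\eta}r^2I/d)$. Parseval's identity, (12) and the concentration of $|Z|$ give
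$$2\sum_\omega W_\omega\Big(1-e^{-e^{-2\eta}r^2|\omega|^2/(2d)}\Big)=\mathrm E\,\Delta_{\tilde f}(x,x+Z)^2\le r^2+4\,\mathrm E\big[|Z|^2\mathbf 1\{|Z|>r\}\big]=(1+o(1))r^2 .$$
By Lemma 2, $(1-m(\rho))^2\le(1+\varepsilon)^2\min(1,e^{2\eta}\rho^2/R_n^2)$. Applying (6) with $y=e^{2\eta}|\omega|^2/R_n^2$ and $t=e^{-4\eta}\ell_nr^2/2$, and then (6) and (8), we obtain
$$\sum_\omega W_\omega(1-m(|\omega|))^2\le\frac{(1+o(1))\,r^2}{2\big(1-e^{-e^{-4\eta}\ell_nr^2/2}\big)}\le(1+o(1))\frac{e^{4\eta}}{1-\eta}\,v(r). \tag{13}$$

**Sampling the training set.** For $i<N$, draw independent standard exponential variables $t_i$ and uniform unit vectors $U^{(i)}$. Set $x_i=x+e^{t_i}U^{(i)}$ and $w_i=k(t_i)e^{t_i}$, so that $\mathrm Ew_i=1$. Let $x_N$ be $x$ plus a fixed unit vector. With labels generated by $\tilde f$, predict $\tilde f(x)$ by
$$h=y_N+\frac1{N-1}\sum_{i<N}w_i(y_i-y_N).$$

Given $x$, the noiseless part of $h$ has mean $\int k(t)\,\mathrm E_U\tilde f(x+e^tU)\,dt$ over the sampling. By Parseval's identity, its squared bias, averaged over $x$, is the left side of (13). By (12), $\Delta_{\tilde f}(x_i,x_N)\le3e^{t_i}$. The sampling variance and the label noise therefore add at most
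$$\frac{9+2\sigma_A^2}{N-1}\int k(t)^2e^{3t}dt\le CN^{-\eta}. \tag{14}$$
This is $o(v(r))$, since $v(r)\ge1/\ell$ and $\ell=O(\log N)$.

**Returning to $f$.** Neither (13) nor (14) depends on $T$. With $N$ and $d$ fixed, the probability that $x,x_1,\dots,x_N$ all lie in one grid cube tends to one as $T\to\infty$. On that event, their images under $\tau$ are admissible in (1), so the error of $h$ given these points is at least $V_N(f)$. It follows that $V_N(f)$ is at most the sum of the bounds in (13) and (14). Since $\eta$ is arbitrary, the claim follows. □

*Proof of Corollary 1.* For a stationary prior, we use the same predictor directly at $x=0$. This gives
$$V_N(f)\le\int(1-m(|\omega|))^2dW(\omega)+CN^{-\eta}.$$
Write $R=\sqrt{d\ell}$ and $\beta=e^{-\eta}\sqrt{1-\eta}$, and choose $\eta$ so small that $\beta>1-t$. Then $\ell V_N(f)$ is at most $o(1)$ plus the integral of $(1-m(|\omega|))^2R^2/|\omega|^2$ against the gradient energy.

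By Lemma 2 and (8), this integrand is uniformly $o(1)$ on $|\omega|<\beta R$, and it is at most $(1+o(1))R^2/|\omega|^2$ elsewhere. If $p$ is the energy of the shell, we get
$$1-o(1)\le\beta^{-2}p+(1+t)^{-2}(1-p).$$
Hence $(1-p)(1-(1+t)^{-2})\le\beta^{-2}-1+o(1)$. Letting $\eta\to0$ gives $p\to1$. □

### Appendix A.3 Proofs Relating to the Lower Bound

For a finitely supported signed measure $\mu$ and a kernel $K$, write $\|\mu\|_K^2=\iint K\,d\mu\,d\mu$. The next lemma handles noiseless labels. It requires no separation between the training points, and its constant does not depend on $d$.

**Lemma 3.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $N\ge C_\gamma$, let $x_1,\dots,x_N\in\mathbb R^d$ have $|x_i|\ge1$, and let $\mu=\delta_0-\sum_ic_i\delta_{x_i}$ with real $c_i$. Then, for $\operatorname{Re}s=1$,*
$$\Big|\sum_ic_i|x_i|^{-s}\Big|\le C_\gamma|s|^3N^{1/2+6\gamma}\|\mu\|_{K_0}.$$

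*Proof.* Constants in this proof depend only on $\gamma$. Let $\mathcal X=\{0,x_1,\dots,x_N\}$, and define $P(0)=0$ and $P(x_i)=|x_i|^{-s}$. We will write $P$ on $\mathcal X$ as an average of smooth functions of a random projection of fixed dimension.

**Projection.** Fix an even integer $p\ge3/\gamma$ and put $q=3+p/2$. Let $G\in\mathbb R^{p\times d}$ and $g,g'\in\mathbb R^d$ have independent standard Gaussian entries. Write $\Pi x=(Gx,\,g\cdot x,\,g'\cdot x)$ and
$$D^2=\int_{\mathbb R^{p+2}}\Big|\int e^{i\omega\cdot\Pi x}d\mu(x)\Big|^2(1+|\omega|^2)^{-q}d\omega .$$
For smooth compactly supported $F$, Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\int F(\Pi x)\,d\mu(x)\Big|\le C\|F\|_{H^q}D, \tag{15}$$
where $H^q$ is the Sobolev space of order $q$. Substituting $t=|\omega|^2$,
$$\mathrm ED^2=C\int_0^\infty\Big(\iint e^{-t|x-y|^2/2}d\mu\,d\mu\Big)\frac{t^{p/2}}{(1+t)^q}\,dt\le C\|\mu\|_{K_0}^2,$$
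because the inner double integral is nonnegative.

For distinct $x,y$, the probability that $|G(x-y)|<N^{-\gamma}|x-y|$ is at most $N^{-\gamma p}\le N^{-3}$. By a union bound and Markov's inequality, we can therefore fix $G$ such that
$$|G(x-y)|\ge N^{-\gamma}|x-y|\quad\text{on }\mathcal X,\qquad\mathrm E_{g,g'}D^2\le C\|\mu\|_{K_0}^2. \tag{16}$$
From now on, expectations are over $g$ and $g'$.

**Localization.** Choose a smooth $\psi$, compactly supported in $(-1,1)^p$, whose integer translates sum to one. Put $\theta=N^{-2\gamma}/|s|$. For $j\in\mathbb Z^p$, define the cell
$$\mathcal X_j=\{x\in\mathcal X:\ Gx/\theta-j\in(-1,1)^p\}.$$
Each point lies in at most $2^p$ cells. By (16), each cell has diameter at most $\delta=2\sqrt p\,N^{-\gamma}/|s|<1$. In particular, a cell containing $0$ contains no other point. Discard these cells and the empty ones. In each remaining cell pick a point $z_j$, and set $e_j=z_j/|z_j|$.

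Let $\varrho=1/(10|s|)$ and $\kappa=\delta/\varrho=20\sqrt p\,N^{-\gamma}$. We take $N$ so large that $140\kappa\le1$. The function
$$(\zeta,\zeta')\mapsto|z_j|^{-s}\big(1+2\zeta/|z_j|+\zeta'/|z_j|^2\big)^{-s/2}$$
is holomorphic and bounded by $2$ on $|\zeta|\le\varrho$, $|\zeta'|\le\varrho^2$. By Cauchy's estimates, for $x=z_j+w\in\mathcal X_j$,
$$P(x)=\sum_{a,b\ge0}c^j_{ab}\,(e_j\cdot w)^a|w|^{2b},\qquad|c^j_{ab}|\le2\varrho^{-a-2b}.$$

**An unbiased representation.** Let $\mathrm{He}_a$ be the monic Hermite polynomials. Gaussian integration by parts and the Gaussian moment formula give
$$\mathrm E\big[\mathrm{He}_a(g\cdot e_j)(g\cdot w)^a\big]=a!\,(e_j\cdot w)^a,\qquad\mathrm E(g'\cdot w)^{2b}=(2b-1)!!\,|w|^{2b}. \tag{17}$$
Define the random entire function
$$P_j(t,t')=\sum_{a,b}c^j_{ab}\,\frac{\mathrm{He}_a(g\cdot e_j)\,t^a}{a!}\,\frac{t'^{\,2b}}{(2b-1)!!}.$$
We have $(2b-1)!!\ge b!$, and $\mathrm{He}_a(y)=\mathrm E_Z(y+iZ)^a$ for a standard Gaussian $Z$. The sum of the absolute values of the terms is thus at most
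$$4\exp\Big(\frac{|t||g\cdot e_j|}\varrho+\frac{|t|^2}{2\varrho^2}+\frac{|t'|^2}{\varrho^2}\Big).$$

Let $T$ be the maximum of $1$ and all the numbers $|g\cdot e_j|$, $|g\cdot(x-z_j)|/\delta$ and $|g'\cdot(x-z_j)|/\delta$, over the remaining cells and $x\in\mathcal X_j$. These are absolute values of at most $CN$ centred Gaussians with variance at most one, so $\mathrm Ee^{T^2/4}\le CN$. For complex $|t|,|t'|\le3\delta T$, the last display is at most $Y=4e^{17\kappa T^2}$. Since $(\delta T)^2\le e^{\kappa T^2}$, Jensen's inequality gives
$$\mathrm E\big[\max(1,(\delta T)^2)\,Y^2\big]\le16\,\mathrm Ee^{35\kappa T^2}\le16(CN)^{140\kappa}\le C. \tag{18}$$
We may therefore take expectations term by term. By (17), $\mathrm EP_j(g\cdot w,g'\cdot w)=P(z_j+w)$ whenever $z_j+w\in\mathcal X_j$.

Let $\psi_0$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. Summing over the remaining cells, set
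$$F(u,t,t')=\sum_j\psi\Big(\frac u\theta-j\Big)\,\psi_0\Big(\frac{t-g\cdot z_j}{\delta T}\Big)\,\psi_0\Big(\frac{t'-g'\cdot z_j}{\delta T}\Big)\,P_j(t-g\cdot z_j,\ t'-g'\cdot z_j).$$
At $\Pi x$ with $x\in\mathcal X_j$, both factors $\psi_0$ in the $j$-th term equal one. Hence $\mathrm EF(\Pi x)=P(x)$ for every $x\in\mathcal X$, including $x=0$.

**The norm of $F$.** We have $\theta\le\min(1,\delta T)$, and at most $2^p$ terms overlap at any point. By Cauchy's estimates, all derivatives of $F$ of order at most $q$ are bounded by $CY\theta^{-q}$. The support of $F$ has volume at most $CN\theta^p(\delta T)^2$. By (18),
$$\mathrm E\|F\|_{H^q}^2\le CN\theta^{p-2q}=CN^{1+12\gamma}|s|^6 .$$
Taking expectations in (15), and applying the Cauchy–Schwarz inequality and (16), proves the lemma. □

*Proof of Proposition 2.* Take $n=\frac{1+\eta}2\log N$, so that $R_n=R_+$.

**Increments.** As $d\to\infty$, the density of $\sqrt d\,U_1$ converges pointwise, and hence in $L^1$, to the standard Gaussian density. Thus $J(\sqrt d\,t)\to e^{-t^2/2}$ uniformly in $t$. Together with the bound $1-J(\sqrt d\,t)\le t^2/2$ for small $t$, this gives
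$$1-J(\sqrt d\,t)\le(1+o(1))(1-e^{-t^2/2})\quad\text{uniformly in }t.$$
Let $\rho=|x-y|$. We have $\int S(u)\max(1,e^{2u})\,du\le e^{2\eta}+2\eta$. By (6) and (8), the first term of $K_\eta$ therefore contributes at most
$$2(1+o(1))(1+\eta)(e^{2\eta}+2\eta)(1-e^{-\ell\rho^2/2})$$
to $\Delta_f^2$. The second term contributes at most $\eta\min(1,\rho^2/2)\le2\eta(1-e^{-\ell\rho^2/2})$. For $\eta\le1/10$ and large $N,d$, the sum is bounded as in (5).

**A test function.** Define the entire cutoff
$$\Theta(s)=\pi^{-1/2}\int_{-\xi_n}^{\xi_n}e^{(s-iy)^2}dy .$$
The same expression with the integral over all of $\mathbb R$ equals one, so $\Theta\to1$ pointwise. On $|\alpha|\le3/2$, Gaussian tail bounds and the Lipschitz property of $\Psi$ give
$$|\Theta(s)|\le Ce^{-(|\xi|-\xi_n)_+^2}\le Ce^{-b(\xi)},\qquad|1-\Theta(s)|\le Ce^{-(\xi_n-|\xi|)_+^2}\le Ce^{-(n-\Psi(\xi))_+}.$$
Combining these with Lemma 1(b),
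$$|\Theta/H|\le(2+|\xi|)^C\quad(|\alpha|\le3/2),\qquad|Q\,(1-\Theta)|\le e^{-n}(2+|\xi|)^C\quad(\alpha=1). \tag{19}$$

Let $a(u)=\int_{(\alpha)}\Phi(s)\Theta(s)H(s)^{-1}e^{su}ds$. This function is real and does not depend on $\alpha\in[-3/2,3/2]$. Its two-sided Laplace transform is $\Phi\Theta/H$ on $|\alpha|<3/2$. We apply Plancherel's theorem to $a-\varphi$ on the lines $\alpha=\pm3/2$. By (19), Lemma 1(c) and dominated convergence,
$$\int(a(u)-\varphi(u))^2e^{3|u|}du\to0 .$$
Since $\int\varphi^2/S\le1$ and $S(u)\ge\eta e^{-3|u|}$, it follows that
$$\int a(u)^2/S(u)\,du\le1+o(1). \tag{20}$$

Our test function is $A(\rho)=\int a(u)J(R_ne^u\rho)\,du$. It satisfies $A(0)=\Theta(0)=1-o(1)$. By (7), its Mellin transform on $\alpha=1$ is $Q\Phi\Theta/s$. For $\rho\ge1$, Lemma 1(a) lets us move the line to $\alpha\to\infty$ in $\int_{(1)}Q\Phi\rho^{-s}ds/s$, which shows that this integral is zero. Subtracting it from the inversion formula gives
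$$A(\rho)=\int_{(1)}Q(s)\,(\Theta(s)-1)\,\Phi(s)\,\rho^{-s}\,\frac{ds}s\qquad(\rho\ge1). \tag{21}$$

**The floor.** Label noise cannot lower the optimal prediction error, so we may assume $\sigma_A=0$. By stationarity, we may take $x_\star=0$. Since the prior is Gaussian with independent outputs, $\sigma_f^2(X,0)$ is the minimum of $\|\mu\|_{K_\eta}^2$ over measures $\mu=\delta_0-\sum_ic_i\delta_{x_i}$. Fix any such $\mu$, and write $\hat\mu(\omega)=\int e^{i\omega\cdot x}d\mu(x)$. Then
$$\|\mu\|_{K_\eta}^2=\int S(u)\,\mathrm E_U|\hat\mu(R_ne^uU)|^2du+\eta\|\mu\|_{K_0}^2 .$$
By the Cauchy–Schwarz inequality and (20),
$$\Big|A(0)-\sum_ic_iA(|x_i|)\Big|=\Big|\int a(u)\,\mathrm E_U\hat\mu(R_ne^uU)\,du\Big|\le(1+o(1))\|\mu\|_{K_\eta}.$$
By (21), (19), the decay of $\Phi$, and Lemma 3 with $\gamma=\eta/24$,
$$\Big|\sum_ic_iA(|x_i|)\Big|\le Ce^{-n}N^{1/2+\eta/4}\|\mu\|_{K_0}\le CN^{-\eta/4}\|\mu\|_{K_\eta}.$$
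Adding the two bounds and using $A(0)=1-o(1)$ gives $\|\mu\|_{K_\eta}\ge1-o(1)$, uniformly over training sets and weights. □

*Proof of Corollary 2.* Given the labels, $f(x_\star)$ is Gaussian with covariance $\sigma_f^2(X,x_\star)I_M$, and $\sigma_f^2(X,x_\star)\ge V_N(f)$. Among balls of a given radius, the one centred at the mean has the largest Gaussian probability (Anderson, 1955). The failure probability is therefore at most $\Pr(\chi_M^2\le(1-t)M)$, where $\chi^2_M$ is a chi-squared variable with $M$ degrees of freedom. This is at most $e^{-Mt^2/4}$ by Lemma 1 of Laurent & Massart (2000). □
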